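# Convergence Rates of a Nonmonotone BFGS Algorithm without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2013) combined the BFGS update with a nonmonotone backtracking line search and proved that $\liminf\|g_k\|=0$ for twice continuously differentiable, uniformly convex functions. We remove uniform convexity and obtain a rate. If the objective is convex with a Lipschitz gradient on a convex level set of finite diameter $R$, the same algorithm satisfies $f(x_k)-f^*=O(R^2k^{-1/5})$, with a constant independent of the dimension. Quadratic growth about a unique minimizer gives R-linear convergence. For step parameter $\sigma=1$, examples whose dimension grows with $k$ show that the error can be of order at least $R^2(k\log k)^{-1/3}$. The $O(1/k)$ rate known for the Wolfe search therefore fails for this algorithm.

**Keywords:** BFGS method, convex optimization, global convergence, nonmonotone line search, worst-case complexity

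## INTRODUCTION

Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbf R^n. \tag{1}$$

With $g_k=\nabla f(x_k)$, the BFGS method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{2}$$

and updates its matrix by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}, \tag{3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell (1976) proved convergence on convex functions under the Wolfe search. Byrd *et al.* (1987) extended this to the restricted Broyden family without DFP, and Han and Liu (1997) treated a nonmonotone search of Wolfe type. Ding *et al.* (2026) obtained the rate $f(x_k)-f^*=O(1/k)$ for the Wolfe search on smooth convex functions with a bounded level set. These arguments use the lower bound on $s_k^Ty_k$ given by the curvature condition. For nonconvex functions the method can fail (Dai, 2002; Mascarenhas, 2004), and safeguarded updates restore convergence (Li and Fukushima, 2001).

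Backtracking gives no lower bound on $s_k^Ty_k$. Byrd and Nocedal (1989) obtained one from uniform convexity and deduced that a fixed fraction of the directions make a good angle with $-g_k$. The explicit rates of Rodomanov (2024) rest on the same assumption. So does the main theorem of Zhang (2013), which states that the nonmonotone algorithm below either terminates or satisfies $\liminf\|g_k\|=0$.

We study Zhang's algorithm on convex functions with a Lipschitz gradient and a bounded level set. Theorem 1 is an angle estimate that needs no lower curvature bound. Theorem 2 deduces that $g_k\to0$ along the whole sequence and that $f(x_k)-f^*=O(k^{-1/5})$. We know of no earlier published complexity bound on this class for the unmodified update with backtracking alone. Theorem 3 shows that, for $\sigma=1$, no dimension-free bound can have an exponent greater than $1/3$.

## NONMONOTONE LINE SEARCH

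The search of Zhang (2013) uses the reference value of Grippo *et al.* (1986). Fix $\sigma>0$, $\beta,\delta\in(0,1)$ and an integer $M\ge0$, and put $r_k=-\sigma g_k^Td_k/\|d_k\|^2$. The step is $\alpha_k=\beta^{m(k)}r_k$, where $m(k)$ is the first nonnegative integer for which

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le l(k)}f(x_{k-j})-\delta\|\alpha_kd_k\|^2. \tag{4}$$

The memory satisfies $l(0)=0$ and $0\le l(k)\le\min\{l(k-1)+1,M\}$. Vector norms are Euclidean and matrix norms are spectral.

Let $\theta_k$ be the angle between $d_k$ and $-g_k$. With $a_k=-g_k^Ts_k$ and $t_k=\sigma\beta^{m(k)}$ we have

$$\|s_k\|^2=t_ka_k,\qquad \|s_k\|=t_k\|g_k\|\cos\theta_k. \tag{5}$$

## ALGORITHM

1° Choose $x_0$ and the parameters $\sigma,\beta,\delta,M$. Set $B_0=I$ and $k=0$.

2° Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$.

3° Find $\alpha_k$ by the search (4) and set $x_{k+1}=x_k+\alpha_kd_k$.

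4° If $y_k\ne0$, compute $B_{k+1}$ from (3). If $y_k=0$, set $B_{k+1}=B_k$.

5° Increase $k$ by one and return to 2°.

**Remark:**

- Formula (3) is undefined when $y_k=0$. This case cannot occur under uniform convexity, and step 4° is otherwise the ordinary update.
- If the algorithm stops, we continue $\{x_k\}$ as a constant sequence.

**Theorems and proofs:** Write $g=\nabla f$ and $f_k=f(x_k)$. We assume $g_0\neq0$ and the following.

**H1:** $f$ is continuously differentiable, and $\Omega=\{x:f(x)\le f(x_0)\}$ is convex with finite diameter $R$.

**H2:** On $\Omega$, the function $f$ is convex and $g$ is Lipschitz with constant $L$.

Zhang assumes that $f\in C^2$, that $\Omega$ is convex and that $\nabla^2f\succeq c_1I$ on $\Omega$ for some $c_1>0$. These conditions imply H1, H2 and the growth condition in Theorem 2(ii).

Fix a minimizer $x^*$ and let $f^*=f(x^*)$. Until the end of Theorem 2, $c$ and $C$ denote positive constants that depend only on $L,\sigma,\beta,\delta,M$ and may change from line to line. Three elementary facts will be used.

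(a) If $x\in\Omega$ and $L\|s\|^2<-2g(x)^Ts$, then $x+s\in\Omega$. Indeed, let $\tau\in(0,1]$ be maximal with $x+\tau s\in\Omega$. Then
$$f(x+\tau s)\le f(x)+\tau g(x)^Ts+L\tau^2\|s\|^2/2<f(x).$$
So $x+\tau s$ is interior to $\Omega$, and $\tau=1$.

(b) By (a) with $s=-g(x)/L$, convexity, and $g(x^*)=0$, every $x\in\Omega$ satisfies

$$\frac{\|g(x)\|^2}{2L}\le f(x)-f^*\le\|g(x)\|\,\|x-x^*\|,\qquad\|g(x)\|\le L\|x-x^*\|. \tag{6}$$

(c) If $x,x+s\in\Omega$ and $y=g(x+s)-g(x)$, then

$$\|y\|^2\le Ls^Ty. \tag{7}$$

For interior points and $f\in C^2$, this follows from $y=\bar Gs$, where the mean Hessian satisfies $0\preceq\bar G\preceq LI$. Mollification removes the $C^2$ assumption. Boundary points follow by continuity, since $\Omega$ is convex with nonempty interior.

**Lemma 1:** Under H1 and H2 the algorithm is well defined, $x_k\in\Omega$, $B_k\succ0$, and
$$t_{\min}:=\min\{\sigma,\beta/(\delta+L/2)\}\le t_k\le\sigma .$$

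**Proof:** Suppose that $x_0,\dots,x_k\in\Omega$ and $B_k\succ0$. A trial step $s$ with parameter $t=\sigma\beta^m$ has $-g_k^Ts=\|s\|^2/t$. If $1/t\ge\delta+L/2$, then (a) applies and $f(x_k+s)\le f_k-\delta\|s\|^2$, so the trial is accepted. This gives the bounds on $t_k$, and (4) gives $x_{k+1}\in\Omega$. If $y_k\neq0$, then $s_k^Ty_k>0$ by (7), so (3) preserves positive definiteness. ∎

The next lemma is a quantitative form of the backward induction of Grippo *et al.* (1986).

**Lemma 2:** Under H1 and H2, for all $k$,
$$S_k:=\sum_{j\ge k}\|s_j\|^2\le C(f_k-f^*),\qquad \sup_{j\ge k}(f_j-f^*)\le C(f_k-f^*).$$

**Proof:** Let $F_k=\max\{f_{k-j}:0\le j\le\min(k,M)\}$. By (4), $F_k$ is nonincreasing and $\delta\|s_j\|^2\le F_k-f_{j+1}$ for $j\ge k$. Since $f_{j+1}\le f_j+L\|s_j\|^2/2$, it follows that
$$F_k-f_j\le\lambda(F_k-f_{j+1})\quad(j\ge k),\qquad\lambda=1+L/(2\delta).$$
Now $F_{k+M+1}=f_i$ for some $i$ with $k+1\le i\le k+M+1$. Hence
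$$\delta\|s_k\|^2\le F_k-f_{k+1}\le\lambda^M(F_k-F_{k+M+1}).$$
Summation gives $\delta S_k\le(M+1)\lambda^M(F_k-f^*)$.

By (5) and (6), $\|s_j\|^2\le2L\sigma^2(f_j-f^*)$, and so $f_{j+1}-f^*\le(1+L^2\sigma^2)(f_j-f^*)$. Thus $F_{k+M}-f^*$ and $S_k-S_{k+M}$ are both at most $C(f_k-f^*)$. This proves the first claim. The second follows from $f_j\le f_k+LS_k/2$. ∎

When $g_k\neq0$, define
$$H_k=B_k^{-1},\qquad\gamma_k=g_k^TH_kg_k,\qquad z_k=d_k/\gamma_k,\qquad P_k=H_k-\gamma_kz_kz_k^T.$$
Then $g_k^Tz_k=-1$, $s_k=a_kz_k$, $0\preceq P_k\preceq H_k$ and $P_kg_k=0$. Splittings of this kind are familiar from the theory of exact line searches (see Powell, 2000). Put also
$$b_k=s_k^Ty_k,\qquad\eta_k=b_k/a_k,\qquad u_k=\sqrt{\gamma_{k+1}}\,(z_{k+1}-z_k).$$
Let $w_k=1/\gamma_{k+1}$ if $y_k\ne0$, and $w_k=0$ otherwise. In both cases $z_{k+1}-z_k=\sqrt{w_k}\,u_k$.

When discussing a single step we omit $k$ and write $+$ for $k+1$. For $y\neq0$ let $V=I-ys^T/b$. Since $V^Tz=0$, the inverse form of (3) is

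$$H_+=V^THV+ss^T/b=V^TPV+ss^T/b. \tag{8}$$

**Lemma 3:** Assume H1 and H2, and let $g_0,\dots,g_K\neq0$. For $k<K$,

$$P_{k+1}+u_ku_k^T=P_k+b_kz_kz_k^T, \tag{9}$$

$$\eta_k\le L\sigma,\qquad\eta_k\le a_kw_k(2+L\|u_k\|^2). \tag{10}$$

Moreover,

$$\|B_K\|\le1+LK,\qquad\sum_{k<K}w_k\|g_{k+1}\|^2\le(1+L)K. \tag{11}$$

**Proof:** Both (9) and (10) are trivial if $y=0$, so let $y\ne0$. Put $A=I+zg_+^T$. Using $H_+g_+=-\gamma_+z_+$, we find
$$AH_+A^T=H_+-\gamma_+(zz_+^T+z_+z^T)+\gamma_+zz^T=P_++uu^T.$$
On the other hand, $g_+^Ts=b-a$ gives $As=bz$ and $AV^T=I+zg^T$. Since $Pg=0$, formula (8) yields $AH_+A^T=P+bzz^T$. This is (9).

The first part of (10) follows from $b\le L\|s\|^2=Lta$. The secant equation gives $y^Tz_+=-w\,s^Tg_+=w(a-b)$. Hence, by (7),
$$\eta=y^Tz=y^Tz_+-\sqrt w\,y^Tu\le aw+\sqrt{L\eta aw}\,\|u\|\le aw+\frac\eta2+\frac{Law\|u\|^2}2,$$
which is the second part.

Estimate (11) is the trace argument of Powell (1976). Each matrix $y_ky_k^T/b_k$ has trace at most $L$, which bounds $\|B_K\|$. Let $\hat B_k=B_k-g_kg_k^T/\gamma_k\succeq0$. This matrix is unchanged when $y_k=0$, and otherwise
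$$\hat B_{k+1}+w_kg_{k+1}g_{k+1}^T=\hat B_k+y_ky_k^T/b_k.$$
Sum over $k<K$ and use $\hat B_0\preceq I$. Then take the trace on the span of $g_1,\dots,g_K$, whose dimension is at most $K$. ∎

Identity (9) takes the place of the usual determinant estimate. It limits how fast the direction can turn, while a path that stays near $x^*$ must turn. For a related use of the sums $\sum1/\gamma_k$ and the vectors $x_k-x^*$ under the Wolfe search, see Xie (2026).

**Theorem 1:** Assume H1 and H2. Let $K\ge1$ and $g_0,\dots,g_K\ne0$, and put $\rho=\max_{k\le K}\|x_k-x^*\|/\|g_k\|$. Then
$$\Theta_K:=\sum_{k<K}\cos^2\theta_k\ge cK\rho^{-4}.$$

**Proof:** Sums without limits run over $0\le k<K$. Put
$$Q=\sqrt{K\Theta_K},\qquad N=\sum b_k\|z_k\|^2=\sum t_k\eta_k,\qquad U=\sum u_ku_k^T.$$
Since $\cos\theta_0=1$, we have $Q\ge\sum\cos\theta_k\ge1$.

*Step 1: splitting the increments.* By (9),
$$P_K+U\preceq I+\sum b_kz_kz_k^T.$$
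Let $\Pi$ be the spectral projector of $U$ for the eigenvalues greater than 2. Then
$$\operatorname{tr}(\Pi U)\le\operatorname{rank}\Pi+N\le\tfrac12\operatorname{tr}(\Pi U)+N.$$
With $v_k=(I-\Pi)u_k$ we therefore have

$$\|P_K\|\le1+N,\qquad\sum\|\Pi u_k\|^2\le2N,\qquad\sum v_kv_k^T\preceq2I. \tag{12}$$

The last relation implies $\|v_k\|^2\le2$ and $\|\sum\tau_kv_k\|^2\le2\sum\tau_k^2$ for all real $\tau_k$.

*Step 2: bounding $N$.* We claim that
$$t_k\eta_k\le C\min\{1,\sqrt{a_kw_k}\}+\tfrac14\|\Pi u_k\|^2.$$
If $4L\sigma a_kw_k\le1$, this follows from the second part of (10) and $\|u_k\|^2\le2+\|\Pi u_k\|^2$. Otherwise it follows from $t_k\eta_k\le L\sigma^2$. Summing and using (12), we get $N\le C\sum\min\{1,\sqrt{a_kw_k}\}$.

If $2L\sigma\cos\theta_k\le1$, then $\|y_k\|\le\|g_k\|/2$ by (5), and so $\sqrt{a_k}\le2\sqrt\sigma\,\|g_{k+1}\|\cos\theta_k$. Otherwise $1<2L\sigma\cos\theta_k$. In both cases
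$$\min\{1,\sqrt{a_kw_k}\}\le C\cos\theta_k\,(1+w_k\|g_{k+1}\|^2)^{1/2}.$$
The Cauchy–Schwarz inequality and (11) now give

$$N\le CQ. \tag{13}$$

*Step 3: summation by parts.* Let $e_k=x_k-x^*$. Since $t_k=z_k^T(e_{k+1}-e_k)$,

$$t_{\min}K\le z_K^Te_K-z_0^Te_0-\sum\sqrt{w_k}\,(\Pi u_k)^Te_{k+1}-\sum\sqrt{w_k}\,v_k^Te_{k+1}. \tag{14}$$

We show that each term on the right has modulus at most $C\rho\sqrt{KQ}$.

First, $|z_0^Te_0|\le\rho$. Next, $PB=I+zg^T$, and $P\preceq H$ gives $\|PB\|^2\le\|P\|\,\|BPB\|\le\|P\|\,\|B\|$. Thus (11)–(13) imply
$$|z_K^Te_K|\le\rho\|z_K\|\,\|g_K\|\le\rho\left(1+\sqrt{(1+N)(1+LK)}\right)\le C\rho\sqrt{KQ}.$$
By (11),
$$W:=\sum w_k\|e_{k+1}\|^2\le(1+L)K\rho^2.$$
Hence the first sum in (14) has modulus at most $\sqrt{2NW}\le C\rho\sqrt{KQ}$.

For the last sum, group the indices $k$ according to the integer part of $2L\sigma\sum_{j\le k}\cos\theta_j$. This produces at most $1+2L\sigma Q$ intervals. On one such interval $\{p,\dots,q\}$, let $\bar e=\max_{p\le k\le q}\|e_{k+1}\|$. By (5) and (6),
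$$\sum_{j=p+1}^q\|s_j\|\le L\sigma\bar e\sum_{j=p+1}^q\cos\theta_j\le\bar e/2.$$
In particular $\|e_{k+1}\|\ge\bar e/2$ for $p\le k\le q$. We have
$$\sum_{k=p}^q\sqrt{w_k}\,v_k^Te_{k+1}=e_{p+1}^T\sum_{k=p}^q\sqrt{w_k}\,v_k+\sum_{j=p+1}^qs_j^T\sum_{k=j}^q\sqrt{w_k}\,v_k .$$
By Step 1, the modulus of this expression is at most
$$\frac{3\bar e}2\Big(2\sum_{k=p}^qw_k\Big)^{1/2}\le3\Big(2\sum_{k=p}^qw_k\|e_{k+1}\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz over the intervals, the last sum in (14) has modulus at most $3\sqrt{2(1+2L\sigma Q)W}\le C\rho\sqrt{KQ}$.

It follows that $K\le C\rho\sqrt{KQ}$. Hence $Q\ge cK\rho^{-2}$ and $\Theta_K=Q^2/K\ge cK\rho^{-4}$. ∎

**Theorem 2:** Assume H1 and H2.

(i) For every $K\ge1$,
$$f(x_K)-f^*\le CR^2K^{-1/5},\qquad\min_{k\le K}\|g_k\|\le CRK^{-1/5},$$
where $C$ depends only on $L,\sigma,\beta,\delta,M$. In particular $g_k\to0$, and every accumulation point of $\{x_k\}$ minimizes $f$.

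(ii) If also $f(x)-f^*\ge\mu\|x-x^*\|^2$ on $\Omega$ for some $\mu>0$, then $x_k\to x^*$ R-linearly.

**Proof:** (i) Let $\epsilon=\min_{k\le K}\|g_k\|$. We may assume $\epsilon>0$. Since $\rho\le R/\epsilon$, Theorem 1 gives $\Theta_K\ge cK(\epsilon/R)^4$.

For $i\ge0$ let $I_i=\{k<K:2^i\epsilon\le\|g_k\|<2^{i+1}\epsilon\}$. If $I_i$ is nonempty, apply Lemma 2 and (6) at its first index. This gives $\sum_{k\in I_i}\|s_k\|^2\le CR\,2^i\epsilon$. By (5),
$$\Theta_K\le\sum_{i\ge0}\frac{CR\,2^i\epsilon}{t_{\min}^24^i\epsilon^2}\le\frac{CR}{\epsilon}.$$
The two bounds on $\Theta_K$ give $\epsilon\le CRK^{-1/5}$. Applying Lemma 2 and (6) at an index where $\|g_k\|=\epsilon$, we obtain $f_K-f^*\le CR\epsilon$. Finally, $g_k\to0$ by (6).

(ii) We may assume that the algorithm does not stop. By (6), $\|g_k\|\ge\mu\|x_k-x^*\|$ and $f_k-f^*\le\|g_k\|^2/\mu$. Hence $\Theta_K\ge c\mu^4K$. By (5) and Lemma 2,
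$$S_k-S_{k+1}=\|s_k\|^2\ge c\mu S_k\cos^2\theta_k.$$
Therefore $\|s_K\|^2\le S_K\le S_0\exp(-c\mu^5K)$. So $\{x_k\}$ converges R-linearly, and its limit is $x^*$ by (i). ∎

**Remark:** The proofs use the line search only through (4) and the two-sided bound on $t_k=\|s_k\|^2/a_k$. They therefore cover the step $\alpha_k=-g_k^Td_k/(L\|d_k\|^2)$, which Rodomanov (2024) analyzed under uniform convexity. For $M=0$ they also allow any initial trial step that is at least $r_k$, because (4) and convexity then force $t_k\le1/\delta$.

**Lower bounds:** From now on $\sigma=1$, the value used in Zhang's experiments. As in the examples of Dai (2002) and Mascarenhas (2004), we prescribe a run and then fit a function to it. For triples $(x_i,g_i,f_i)$ write
$$E(j,i)=f_j-f_i-g_i^T(x_j-x_i).$$
The next lemma is the interpolation criterion of Taylor *et al.* (2017), in the explicit form that we need.

**Lemma 4:** Suppose that finitely many triples satisfy $E(j,i)\ge\|g_j-g_i\|^2/(2\Lambda)$ for all $i,j$. Put
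$$\psi(v)=\max_i\Big\{f_i+g_i^T(v-x_i)+\frac{\|g_i\|^2}{2\Lambda}\Big\},\qquad\varphi(x)=\min_v\Big\{\psi(v)+\frac\Lambda2\|x-v\|^2\Big\}.$$
Then $\varphi\le\psi$, the function $\varphi$ is convex with a $\Lambda$-Lipschitz gradient, and $\varphi(x_i)=f_i$, $\nabla\varphi(x_i)=g_i$. The same holds with $\psi$ replaced by $\max\{\psi,\psi_0\}$, where $\psi_0=\min_i\{f_i-\|g_i\|^2/(2\Lambda)\}$.

**Proof:** Convexity and smoothness are standard properties of the Moreau envelope. The hypothesis says that the $j$th affine piece is maximal at $v=x_j-g_j/\Lambda$. Its value there is $f_j-\|g_j\|^2/(2\Lambda)\ge\psi_0$. So this $v$ attains the minimum defining $\varphi(x_j)$, which gives the value and the gradient. ∎

Let $J$ be the rotation of the plane by $90^\circ$, and let $\varepsilon>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ are now absolute. The constants $c$, $C$ and those in $\asymp$ may depend on $\varepsilon$ and $\delta$ only. The following run moves almost in a straight line, while its gradient becomes almost perpendicular to that line.

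**Lemma 5:** For every $T\ge3$ there are planar triples $(x_k,g_k,f_k)$, $0\le k\le T+1$, that obey (2) and (3) with $B_0=I$ and $\alpha_k=r_k$, and have the properties below. For $k\le T$ write
$$s_k=h_k\nu_k,\qquad h_k=\|s_k\|,\qquad g_k=-h_k\nu_k+G_kJ\nu_k .$$

(A) $g_0=-\nu_0$, $g_{T+1}=J\nu_T$ and $y_T=s_T$. For $k\le T$, we have $b_k>0$ and $\delta h_k^2\le f_k-f_{k+1}\le h_k^2$.

(B) $1=h_0\ge h_1>\dots>h_T$, $h_k\asymp(k+1)^{-1/2}$ and $\nu_k=\nu_0+O(\varepsilon)$. For $1\le i\le k\le T$,
$$|G_i-1|\le h_i^2/4,\qquad\|\nu_k-\nu_i\|=O(\varepsilon)(h_i-h_k).$$

(C) For some $c_0=c_0(\varepsilon,\delta)>0$ and all $i,j$, we have $E(j,i)\ge c_0\|g_j-g_i\|^2$. For $j\ge1$, also $E(0,j)\ge c_0$ and $E(j,0)\ge c_0(1+\|x_j-x_0\|)$.

**Proof:** *One planar step.* Here $a=h^2$ and $z=\nu/h$. Prescribe $g_+=(1-\eta)g+\xi J\nu$ with $\eta>0$, so that $b=\eta a$. Let
$$\Phi=\gamma\det B=(Jg)^TB(Jg).$$
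Then $P=Jg(Jg)^T/\Phi$, since both matrices annihilate $g$ and map $BJg$ to $Jg$. Hence $Py=-\xi hJg/\Phi$ and $\chi:=y^TPy/b=\xi^2/(\Phi\eta)$.

Put $D=(1-\eta)^2+\chi$. Since $Vg_+=g+y/\eta$, formula (8) gives
$$H_+g_+=\frac{Py-(\chi+1-\eta)s}{\eta},\qquad\gamma_+=\frac{aD}\eta .$$
Also $\det B_+/\det B=b/(s^TBs)=\gamma\eta/a$. Therefore

$$\Phi_+=D\Phi,\qquad hz_+=\nu+\frac{\eta(1-\eta)\nu+\xi Jg/\Phi}{D}. \tag{15}$$

*The run.* Start with $\|g_0\|=1$, so that $\Phi_0=1$, and take $\eta_0=\varepsilon^2$, $\xi_0=1$. By (15),
$$\Phi_1=\varepsilon^{-2}+(1-\varepsilon^2)^2,\qquad z_1=\nu_0+O(\varepsilon^2),\qquad\nu_0^Tz_1\ge1.$$
So $h_1\le1$ and $g_0^T\nu_1\le-h_1$, while $h_1-1$, $G_1-1$ and $\nu_1-\nu_0$ are $O(\varepsilon^2)$.

For $1\le k<T$ take $\eta_k=\varepsilon h_k^2/10$. Suppose that $h_k\le1$, $|G_k-1|\le h_k^2/4$ and $\Phi_k=\Phi_1$. For any $|\xi_k|\le h_k^2/2$, we then have $D=1+O(\varepsilon)$ and $\xi_k/\Phi_k=O(\varepsilon\eta_k)$. Since $Jg_k=-G_k\nu_k-h_kJ\nu_k$, formula (15) yields

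$$\begin{aligned}h_k-h_{k+1}&=(1+O(\varepsilon))\eta_kh_k,\\ \|\nu_{k+1}-\nu_k\|&=O(\varepsilon\eta_kh_k),\\ G_{k+1}&=G_k+\xi_k+O(\varepsilon h_k^2).\end{aligned} \tag{16}$$

For $1\le k\le T-2$ choose
$$|\xi_k|=\eta_k\sqrt{\Phi_1(2-\eta_k)}=(\sqrt2/10+O(\varepsilon))h_k^2,$$
with $\xi_k>0$ exactly when $G_k\le1$. Then $D=1$ and $|G_{k+1}-1|\le(0.15+O(\varepsilon))h_k^2\le h_{k+1}^2/4$. Thus the three suppositions persist.

For $k=T-1$, the intermediate value theorem and (16) provide $|\xi_k|\le h_k^2/2$ with $G_T=1$. Finally take $\eta_T=\xi_T=1$. Define
$$f_{k+1}=f_k-a_k+(1-\delta)b_k\qquad(0\le k\le T).$$
Since $0<b_k\le a_k$, property (A) holds. Property (B) follows from (16), which in particular gives $h_{k+1}^{-2}-h_k^{-2}=(1+O(\varepsilon))\varepsilon/5$. Note that $3/4\le\|g_k\|\le2$ throughout.

*Property (C).* For $i<j$,

$$\begin{aligned}E(j,i)&=\sum_{k=i}^{j-1}\big[(1-\delta)b_k+(g_k-g_i)^Ts_k\big],\\ E(i,j)&=\sum_{k=i}^{j-1}\big[\delta b_k+(g_j-g_{k+1})^Ts_k\big].\end{aligned} \tag{17}$$

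We check that all the inner products in (17) are nonnegative. For $1\le i\le k\le T$, property (B) shows that both $(g_k-g_i)^T\nu_k$ and $(g_k-g_i)^T\nu_i$ are at least $(h_i-h_k)/2$. In the same way, $g_0^T\nu_1\le-h_1$ gives $(g_k-g_0)^T\nu_k\ge(h_1-h_k)/2$ for $1\le k\le T$. This settles the first line.

For $k+2\le j\le T$,
$$(g_j-g_{k+1})^T\nu_k\ge\tfrac12(h_{k+1}-h_j)-4\|\nu_{k+1}-\nu_k\|\ge0,$$
because $\|\nu_{k+1}-\nu_k\|=O(\varepsilon)(h_{k+1}-h_{k+2})$, also when $k=0$. The case $j=k+1$ is trivial. The case $j=T+1$ follows from the case $j=T$ by adding $y_T^T\nu_k>0$.

Next, for $1\le i<j\le T$, property (B) and (16) give
$$\|g_j-g_i\|\le2(h_i-h_j)+\frac{h_i^2}2,\qquad\sum_{k=i}^{j-1}b_k\ge\max\Big\{\frac{h_i^2-h_j^2}4,\frac{\varepsilon h_i^4}{10}\Big\}.$$
Hence $\|g_j-g_i\|^2\le C\sum_{k=i}^{j-1}b_k$. This extends to $i=0$ because $b_0=\varepsilon^2$, and to $j=T+1$ because $\|y_T\|^2=b_T$. With (17), it proves the first part of (C).

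Lastly, $h_1-h_2\ge\varepsilon/20$. For $j\ge1$, (17) therefore gives
$$E(0,j)\ge\delta\varepsilon^2,\qquad E(j,0)\ge(1-\delta)\varepsilon^2+\frac\varepsilon{40}\sum_{k=2}^{j-1}h_k.$$
Since $\|x_j-x_0\|\le2+\sum_{k=2}^{j-1}h_k$, the rest of (C) follows. ∎

**Theorem 3:** Let $\sigma=1$, and let $\beta,\delta\in(0,1)$ and $M\ge0$ be arbitrary. There are positive constants $L,c,K_0$, depending only on $\delta$, such that for every $K\ge K_0$ each of the following occurs for some convex $f$ with an $L$-Lipschitz gradient and bounded level sets, and some nonoptimal $x_0$.

(i) In dimension two, $\min_{k\le K}\|g_k\|^2\ge c\,(f(x_0)-f^*)/\log K$.

(ii) In a dimension depending on $K$, $f(x_K)-f^*\ge cR^2(K\log K)^{-1/3}$.

**Proof:** By (A), the first trial step passes (4) at every iteration of Lemma 5. So the algorithm reproduces that run on any function that interpolates its triples.

(i) Take $T=K$ and apply Lemma 4 with $\max\{\psi,\psi_0\}$. Add to $\varphi$ half the squared distance to a disc containing the iterates. Then $\|g_k\|\ge3/4$ for $k\le K$, and
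$$f_0-f^*\le f_0-\psi_0\le\sum_{k\le T}h_k^2+C\le C\log K.$$

(ii) We join copies of the run, called stages $0,\dots,\bar m$. Let $\ell=\sum_{k\le T}h_k\asymp\sqrt T$. Choose
$$T=\lceil C_1(K\log K)^{2/3}\rceil,\qquad\bar m=\lceil K/T\rceil.$$
One stage lowers the function value by at most $C\log T$. If $C_1$ and then $K_0$ are large enough, all stages together lower it by at most $\ell/12$. We continue the values from each stage to the next and normalize them to lie in $[-\ell/12,0]$.

*Placing the stages.* In the planar run, $\kappa:=g_0^Tg_{T+1}=O(\varepsilon)$ and
$$x_{T+1}-x_0=-\ell(\omega g_0+\omega'g_{T+1}),\qquad\omega=1+O(\varepsilon),\quad\omega'=O(\varepsilon).$$
Let $\mathbf e_0,\dots,\mathbf e_{\bar m+4}$ be an orthonormal basis. Choose $\phi=O(\varepsilon)$ with $\sin2\phi=4\kappa$, and put
$$\bar q_m=\frac{\mathbf e_m+\mathbf e_{m+1}}{\sqrt2},\qquad q_m=\cos\phi\;\bar q_m+\sin\phi\;\bar q_{m+1},$$
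$$\bar p_m=\bar q_m-\bar q_{m+1},\qquad p_m=q_m-q_{m+1}.$$
Then $\|p_m\|=1$ and $p_m^Tp_{m+1}=\kappa$. Stage $m$ is the isometric copy of the planar run that starts at $X_m=\ell(\omega q_m+\omega'q_{m+1})$ and has first and last gradients $p_m$ and $p_{m+1}$. It ends at $X_{m+1}$.

The stages form a single BFGS run. Indeed, a stage started from $B=I$ leaves $B$ equal to the identity on the orthogonal complement of its plane. Since $y_T=s_T$, the final matrix is the identity on all of $p_{m+1}^\perp$. Thus $z$ and $P$ have the same values as for $B=I$. By (8), the method continues exactly as if it had been restarted.

We assign to each stage its points with local indices $1,\dots,T+1$, and start the algorithm at $X_1$. The run then has $\bar m(T+1)\ge K$ steps.

Set $h_{T+1}=0$ and $G_{T+1}=1$. By (B), the point of stage $m$ with local index $i$ has

$$\begin{aligned}x_i&=\ell\big[(1-\zeta_i)\bar q_m+\zeta_i\bar q_{m+1}+O(\varepsilon)\big],\\ g_i&=h_i\bar p_m+G_i\bar p_{m+1}+O(\varepsilon),\end{aligned} \tag{18}$$

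where $\zeta_i=\ell^{-1}\sum_{k<i}h_k\in[0,1]$, $G_i\ge3/4$ and $h_i\zeta_i\le C/\ell$.

We now verify the hypothesis of Lemma 4. Pairs within one stage are covered by (C). Since all gradients have norm at most 2, it suffices to prove $E\ge c$ for the other pairs.

*Nonadjacent stages.* The product $\bar p_m^T\bar q_{m'}$ equals $1/2$ for $m'\in\{m-1,m\}$, equals $-1/2$ for $m'\in\{m+1,m+2\}$, and vanishes otherwise. For $i$ in stage $m$, (18) therefore gives
$$g_i^Tx_i/\ell=h_i(\tfrac12-\zeta_i)+\tfrac12G_i+O(\varepsilon).$$
If $x=0$, or if $x$ is a point of a stage $m'$ with $|m'-m|\ge2$, then $g_i^Tx/\ell\le h_i/2+O(\varepsilon)$. For such $x$ and large $T$,

$$g_i^T(x_i-x)\ge\ell/3. \tag{19}$$

Hence $E\ge\ell/3-\ell/12=\ell/4$ for pairs in nonadjacent stages.

*Adjacent stages.* Let $i$ lie in stage $m$ and $j$ in stage $m+1$, and let $o$ denote the junction $X_{m+1}$. Then
$$E(i,j)=E(i,o)+E(o,j)+(g_j-g_o)^T(x_o-x_i).$$
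Here $x_o-x_i$ is a nonnegative multiple of $-\bar p_m+O(\varepsilon)$. Since $\bar p_m^T\bar p_{m+1}=0$ and $\bar p_m^T\bar p_{m+2}=-1/2$, the last term is the same multiple of $G_j/2+O(\varepsilon)>0$. So $E(i,j)\ge c_0$ by (C).

In the other direction,
$$E(j,i)=E(j,o)+E(o,i)+(g_o-g_i)^T(x_j-x_o).$$
If $\|g_o-g_i\|\le c_0$, then (C) gives $E(j,i)\ge c_0$. Otherwise (B) gives $2h_i\ge\|g_o-g_i\|>c_0$, so the local index $i$ is at most $C$. Also $-g_i^T\nu_k\ge h_i/2$ for $i\le k\le T$, whence
$$-g_i^T(x_o-x_i)\ge c_0(\ell-C)/4.$$
Moreover $-g_i^T(x_j-x_o)\ge0$ by (18), because $x_j-x_o$ is a positive multiple of $-\bar p_{m+1}+O(\varepsilon)$. Since $f_j-f_i\ge-C\log T$, we obtain $E(j,i)\ge1$ for large $T$.

*The function.* Lemma 4 now applies with some $\Lambda\ge1$ independent of $K$. Put
$$f(x)=\varphi(x)+\tfrac12\max\{\|x\|-2\ell,0\}^2.$$
This function is convex, has a $(\Lambda+1)$-Lipschitz gradient, and interpolates all the triples. By (19), $f^*\le\psi(0)\le-\ell/3+2$. Hence $f(x_K)-f^*\ge\ell/5$ for large $K$.

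Since $\varphi(x)\ge\varphi(X_1)-\|x-X_1\|$, the level set of $f$ through $X_1$ lies in the ball $\|x\|\le3\ell$ for large $K$. So $R\le6\ell$, and
$$f(x_K)-f^*\ge\frac{R^2}{180\,\ell}\ge cR^2(K\log K)^{-1/3}.\qquad∎$$

## CONCLUSION

On convex functions with a Lipschitz gradient and a bounded level set, Zhang's nonmonotone BFGS algorithm needs neither uniform convexity nor a curvature condition.

- The gradients tend to zero, and the error at the last iterate is $O(R^2k^{-1/5})$ in every dimension. The constant obtained here grows exponentially with the memory $M$.
- Quadratic growth about a unique minimizer gives R-linear convergence.
- For $\sigma=1$, the worst case is polynomially slower than the $O(1/k)$ rate of the Wolfe search. A gradient bound that uses $f(x_0)-f^*$ in place of $R$ can decay at most logarithmically, even in the plane.

The upper and lower bounds do not match. For $\sigma=1$ the best dimension-free exponent lies between $1/5$ and $1/3$, and its exact value remains open.
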